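# RAPID MIXING OF PARALLEL AND SIMULATED TEMPERING WHEN THE LOG DENSITY IS A PIECEWISE CONCAVE FUNCTION OF A MOMENT MAP

Claude

*Autonomous unpublished manuscript*

The standard conditions for rapid mixing of tempering require a local chain to mix within each mode at every temperature. We establish this for a large class of distributions on unitary groups. The log density is an invariant Lipschitz function of the moment map of an arbitrary compact connected matrix group, and is concave on each cell of a finite invariant convex partition. We prove a Poincaré inequality on each cell, with a constant polynomial in the problem size. The size bounds the dimension, the Lipschitz constant, the spread of a fixed spectrum relative to its smallest gap, and the logarithms of the inverse cell volumes. It follows that Metropolis–Hastings is rapidly mixing when there is one cell, and that simulated tempering is rapidly mixing when heating reduces no cell weight by more than a polynomial factor. Parallel tempering is rapidly mixing, even with exponentially many cells, when their weights do not depend on the temperature. Examples include unitary Harish-Chandra–Itzykson–Zuber densities, mixtures with $n!$ modes, and random tensors weighted toward prescribed marginal spectra.

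**1. Introduction.** Parallel tempering [10] and simulated tempering [18] are designed to carry a Markov chain between the modes of a target distribution. Building on Madras and Zheng [17], Woodard, Schmidler and Huber [24] showed that both algorithms mix rapidly, for a fixed number of modes, under four conditions:

1. The local chain mixes rapidly within each mode, at every temperature.
2. The hottest chain mixes rapidly among the modes.
3. Neighboring temperatures have overlapping distributions.
4. The weights of the modes persist under heating.

The fourth condition cannot simply be dropped [25]. Lee and Shen [15] improved the dependence on the number of modes, and polynomial bounds for particular kinds of target appear in [9, 21, 22].

In high dimensions the first condition is difficult to check. The absence of spurious local maxima does not suffice, since entropy can create a bottleneck at an intermediate temperature. The usual verifications rely on log-concavity, through isoperimetric inequalities such as those of [16], or on a reduction to a low-dimensional order parameter. Results for nonconvex matrix problems [7, 19] place conditions on the temperature and on the landscape.

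We give a new sufficient condition that holds at all temperatures at once. Let a compact group $K$ act by conjugation on the Hermitian matrices with a given spectrum. The *moment map* $m$ is the orthogonal projection onto the Hermitian generators of $K$. We show that a density proportional to $e^{\Phi(m)}$, with $\Phi$ concave and $K$-invariant, satisfies a Poincaré inequality (Theorem 3.1). The constant is polynomial in the dimension, the normalized size of the spectrum and the logarithm of the maximum density. It does not depend on $K$ or on derivatives of $\Phi$, and $m$ may be restricted to an invariant convex set.

For piecewise concave $\Phi$, this leaves persistence as the only one of the four conditions to be checked (Theorem 3.2). When $K$ is the diagonal torus and the matrices have rank one, the class reduces to the piecewise log-concave densities on a simplex. For general $K$ we know of no explicit change of variables that makes these densities log-concave.

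Three lines of earlier work are closest to Theorem 3.1.

- Kirwan [12] and Okounkov [20] proved connectedness and log-concavity theorems for moment maps. These give no bound on a spectral gap.
- Bürgisser et al. [5] developed algorithms that minimize $\|m\|$. Our results supply a counterpart for sampling and integration, at a cost polynomial in the inverse temperature.
- Leake, McSwiggen and Vishnoi [14] sample unitary Harish-Chandra–Itzykson–Zuber (HCIZ) densities in polynomial time by passing to a Gelfand–Tsetlin polytope. This is the case in which $K$ is the diagonal torus and $\Phi$ is linear.

Our argument needs no polytope. To our knowledge it gives the first polynomial-time algorithms, valid at every polynomially bounded inverse temperature, for the tensor ensembles of Section 4.2.

The proof is a complex version of the Alexandrov–Bakelman–Pucci contact-set method. Cabré, Ros-Oton and Serra [6] used the real method for concave weights. Guo, Phong, Song and Sturm [11] used complex Monge–Ampère equations to obtain functional inequalities without curvature bounds. Monge–Ampère measures weighted by a function of a torus moment map were studied by Berman and Witt Nyström [3]. We combine these ideas with a resolvent argument that loses nothing with the dimension. The complex structure is essential, and we claim nothing about HCIZ densities for real symmetric matrices. The exponents in our bounds have not been optimized.

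**2. Preliminaries.** For a kernel $P$ reversible with respect to $\mu$, write
$$\mathcal E_P(f)=\frac12\iint(f(x)-f(y))^2\mu(dx)P(x,dy),\qquad \mathbf{Gap}(P)=\inf_f\frac{\mathcal E_P(f)}{\mathrm{Var}_\mu f}.$$
A family of chains is *rapidly mixing* if its gaps are at least inverse polynomial in the problem size. All matrix norms are Frobenius norms. The letters $c$ and $C$ denote positive absolute constants.

2.1. *Moment maps.* The state space is
$$\mathcal X=U(n_1)\times\cdots\times U(n_r),$$
regarded as a group of block diagonal $n\times n$ matrices. It carries the Haar probability measure $\lambda$ and the bi-invariant metric given by the Frobenius norm. Fix a real diagonal matrix $B=\operatorname{diag}(b_1,\dots,b_n)$, nonincreasing within each block. We scale $B$ so that
$$(1)\qquad\text{distinct entries of the same block differ by at least }1.$$

Let $K$ be any closed connected subgroup of $\mathcal X$. Let $\mathfrak p$ be the space of Hermitian matrices $Y$ for which $iY$ lies in the Lie algebra of $K$. The moment map is
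$$m(u)=\text{the orthogonal projection of }uBu^*\text{ onto }\mathfrak p .$$
It takes values in the ball $\mathbb B=\{y\in\mathfrak p:\|y\|\le\|B\|\}$. A function or set on $\mathfrak p$ is called *invariant* if conjugation by $K$ preserves it. Our targets and their tempered versions have densities
$$\pi_k(u)\propto e^{kH(u)/N},\qquad H=\Phi\circ m,\qquad k=0,\dots,N,$$
with respect to $\lambda$. Thus $\pi_0$ is uniform and $\pi=\pi_N$ is the target.

2.2. *Metropolis–Hastings.* The kernel $T_k$ proposes $u'=ue^{\Omega}$, where $\Omega$ is uniform on the ball of radius $\varepsilon$ in the Lie algebra of $\mathcal X$. It accepts with probability $\min\{1,\pi_k(u')/\pi_k(u)\}$.

2.3. *Parallel and simulated tempering.* We use the chains of [24]. Each of the moves $T,Q,T',Q'$ below does nothing with probability $1/2$.

Parallel tempering is the chain $P_{\rm pt}=QTQ$ on $\mathcal X^{N+1}$, with stationary density $\prod_k\pi_k(x_k)$. The move $T$ applies $T_k$ to a uniformly chosen coordinate $k$. The move $Q$ proposes to exchange a uniformly chosen pair of adjacent coordinates, and accepts by the Metropolis rule.

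Simulated tempering is the chain $P_{\rm st}=Q'T'Q'$ on pairs $(u,k)$, with stationary density $\pi_k(u)/(N+1)$. The move $T'$ applies $T_k$ to $u$, and $Q'$ redraws $k$ given $u$.

**3. Lower bounds on the spectral gaps.** Our main result controls the variance within a single mode.

THEOREM 3.1. *Assume (1). Let $\mathcal C\subset\mathfrak p$ be compact, convex and invariant, and suppose that $A=\{u:m(u)\in\mathcal C\}$ has positive measure. Let $\Phi$ be continuous, concave and invariant on $\mathcal C$. Let $\nu$ be the probability measure proportional to $e^{\Phi(m)}\mathbf 1_A\lambda$, and set*
$$R=\max_{\mathcal C}\Phi-\log\int_Ae^{\Phi(m)}\,d\lambda .$$
*Then every Lipschitz function $f$ on $\mathcal X$ satisfies*
$$\mathrm{Var}_\nu f\le800\,(1+\|B\|)(R+n^3)\int|\nabla f|^2\,d\nu .$$

The proof is in Section 6. For multimodal targets, let $M\ge2$ be an integer. We call the target *piecewise concave of size $M$* if (1) holds and:

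- $n\le M$ and $\|B\|\le M$;
- $\Phi$ is invariant and $M$-Lipschitz on $\mathbb B$;
- $\Phi$ is concave on each of finitely many compact convex invariant sets $\mathcal C_1,\dots,\mathcal C_J\subset\mathbb B$;
- the cells $A_j=\{m\in\mathcal C_j\}$ partition $\mathcal X$ up to null sets, and $\lambda(A_j)\ge e^{-M}$ for all $j$.

The chains make no use of the partition. Persistence is measured by
$$\gamma_*=\min_j\min_{k\le l}\frac{\pi_k[A_j]}{\pi_l[A_j]},\qquad\gamma=\min_j\prod_{k=1}^N\min\Big\{1,\frac{\pi_{k-1}[A_j]}{\pi_k[A_j]}\Big\}.$$
The second quantity is that of [24], and $\gamma\le\gamma_*$.

THEOREM 3.2. *Let the target be piecewise concave of size $M$, and take $N=2M^2$ and $\varepsilon=1/(2M^2)$.*

(a) *If $J=1$, then $\mathbf{Gap}(T_N)\ge cM^{-16}$.*

(b) *For any $J$, $\mathbf{Gap}(P_{\rm st})\ge c\,\gamma_*M^{-20}$ and $\mathbf{Gap}(P_{\rm pt})\ge c\,\gamma^{J+3}J^{-3}M^{-24}$.*

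(c) *If $\pi_k[A_j]$ is independent of $k$ for every $j$, then $\mathbf{Gap}(P_{\rm pt})\ge cM^{-24}$.*

The hypothesis of (c) holds if $J=1$, and also if a group of symmetries of $\lambda$ and $H$ permutes the cells transitively. In the following corollary we count real arithmetic operations, scalar random draws, matrix exponentials and evaluations of $H$.

COROLLARY 3.1. *Under the hypothesis of (c), one can sample from $\pi$ within total variation distance $\eta$ in $\mathrm{poly}(M,\log(1/\eta))$ operations. With probability at least $3/4$, one can estimate $\int e^Hd\lambda$ within relative error $\eta$ in $\mathrm{poly}(M,1/\eta)$ operations.*

Theorem 3.2 and Corollary 3.1 are proved in Section 7.

**4. Examples of rapid mixing.** Throughout this section $\theta\ge0$ is an inverse temperature.

4.1. *Matrices with a given spectrum.* Let $\mathcal X=U(n)$ and let $K$ be the diagonal torus. Then $m(u)$ is the diagonal of $uBu^*$.

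For real diagonal $Y$, the choice $\Phi(y)=\operatorname{tr}(Yy)$ gives the HCIZ density $\exp\operatorname{tr}(YuBu^*)$. Condition (1) is no restriction here. Rescale the pair so that $\|Y\|=n^{-1/2}$, and round the entries of $B$ to integers. This changes $H$ by at most $1/2$, and so changes the Metropolis gap by a bounded factor. Metropolis–Hastings therefore has relaxation time polynomial in $n$ and $\|Y\|\|B\|$, for all $Y$ and $B$.

For a multimodal example, let $b=(b_1,\dots,b_n)$ have distinct integer entries, and take
$$\Phi(y)=-\theta\min_{\sigma\in S_n}\|y-\sigma b\|^2 .$$
This is an analogue of the truncated normal mixture in [24], with $n!$ components. On each region in which the coordinates of $y$ have a fixed order, the same permutation attains the minimum, so $\Phi$ is concave there. The walls of these regions are null, since $m(u)_i-m(u)_j$ is a nonconstant analytic function. Permutation matrices act transitively on the cells, so each has weight $1/n!$ at every temperature. Both tempering chains thus have relaxation time polynomial in $n$, $\|b\|$ and $\theta$.

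Metropolis–Hastings alone can be exponentially slow for this target. For $b=(1,-1)$ we have $m=(s,-s)$, with $s$ uniform on $[-1,1]$ under $\lambda$, and $H=-2\theta(1-|s|)^2$. The set $\{s>0\}$ then has conductance exponentially small in $\theta$.

4.2. *Tensors with prescribed marginals.* Let $v$ be a unit vector in $(\mathbb C^q)^{\otimes p}$, with reduced density matrices $\rho_1(v),\dots,\rho_p(v)$. Let $\Lambda_1,\dots,\Lambda_p$ be $q\times q$ diagonal matrices whose diagonals are partitions of an integer $t$. Let $Y_i$ range over the Hermitian matrices with the spectrum of $\Lambda_i$, and set
$$H=-\theta\sum_{i=1}^p\|t\rho_i(v)-Y_i\|^2 .$$

Take $\mathcal X=U(q^p)\times U(q)^p$, and let $B$ have blocks $te_1e_1^*,-\Lambda_1,\dots,-\Lambda_p$, suitably reordered. Let $K$ be the image of $SU(q)^p$ under
$$(g_1,\dots,g_p)\mapsto(g_1\otimes\cdots\otimes g_p,\ g_1,\dots,g_p).$$
An element of $\mathfrak p$ is specified by traceless Hermitian matrices $E_1,\dots,E_p$. Its squared norm is $(q^{p-1}+1)\sum_i\|E_i\|^2$, and its inner product with $uBu^*$ is $\sum_i\operatorname{tr}E_i(t\rho_i-Y_i)$. Hence $H=-\theta(q^{p-1}+1)\|m\|^2$, which is concave and invariant in $m$.

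Corollary 3.1 gives a sampler with cost polynomial in $q^p$, $t$ and $\theta$. By unitary invariance the normalizing constant equals
$$\mathbb E\exp\Big\{-\theta\sum_i\|t\rho_i(v)-\Lambda_i\|^2\Big\},\qquad v\text{ uniform}.$$
Up to an explicit factor, this is a Gaussian smoothing of the joint law of the marginals of a random quantum state. For $p=3$ that law describes the asymptotics of Kronecker coefficients [8]. We can thus approximate its smoothed density, at any inverse polynomial resolution, to small relative error. This remains true where the density is exponentially small.

4.3. *A matrix model.* Let $v=(V_1,\dots,V_p)$ be a tuple of complex $q\times q$ matrices with $\sum_i\|V_i\|^2=1$. Take $\mathcal X=U(pq^2)$, $B=e_1e_1^*$ and $v=ue_1$. Let $K$ be the image of $U(q)$ acting by simultaneous conjugation. Then $\sum_i[V_i,V_i^*]$ is a linear function of $m$, with operator norm polynomial in $p$ and $q$. Metropolis–Hastings for
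$$H=-\theta\Big\|\sum_i[V_i,V_i^*]\Big\|^2$$
therefore has relaxation time polynomial in $p$, $q$ and $\theta$.

**5. Tools for bounding spectral gaps.**

5.1. *Two bounds for Markov chains.* The first is a special case of Theorem 3.1 of [24].

THEOREM 5.1 (Woodard, Schmidler and Huber). *Suppose that $e^{-1}\le\pi_{k+1}/\pi_k\le e$ for all $k$. For $k\ge1$, let $T_k^*$ redraw the state from $\pi_k$ conditioned on the current cell. Let $T_0^*$ do the same with probability $1/2$, and otherwise redraw from $\pi_0$. The parallel tempering chain $P_{\rm pt}^*$ built from these kernels satisfies*
$$\mathbf{Gap}(P^*_{\rm pt})\ge c\,\gamma^{J+3}J^{-3}(N+1)^{-4}.$$

THEOREM 5.2 (Lawler and Sokal [13]). *Let $P$ be $\mu$-reversible. If $\int_SP(x,S^c)\mu(dx)\ge a\,\mu(S)$ whenever $\mu(S)\le1/2$, then $\mathbf{Gap}(P)\ge a^2/2$.*

5.2. *The Kähler structure of an orbit.* We recall standard facts from [4, Chapter 8]. Let $F=\{uBu^*:u\in\mathcal X\}$. Identifying a matrix with its flags of eigenspaces makes $F$ a compact complex manifold. Write $d$ for its complex dimension and $\mathcal J$ for its complex structure. Give the tangent vector $u[\Omega,B]u^*$ the squared length
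$$(2)\qquad2\sum_{i<j}(b_i-b_j)|\Omega_{ij}|^2,$$
where the sum is over pairs in the same block. This metric $g$ is Kähler, and $\mathcal X$ acts transitively by holomorphic isometries. Its Kähler form $\omega$ satisfies $g(v,w)=\omega(v,\mathcal Jw)$.

For $Y\in\mathfrak p$, let $\xi_Y$ be the vector field that generates conjugation by $e^{isY}$. Regarding $m$ as a function on $F$, we have
$$(3)\qquad\iota_{\xi_Y}\omega=-d\langle Y,m\rangle,\qquad\text{equivalently}\qquad\nabla\langle Y,m\rangle=-\mathcal J\xi_Y .$$

We put $d^c\varphi=-d\varphi\circ\mathcal J$. With this normalization, the eigenvalues of $dd^c\varphi$ relative to a Kähler form sum to the Riemannian Laplacian of $\varphi$. A function $\varphi$ is *$\omega$-psh* if it is locally the sum of a smooth and a plurisubharmonic function, and $\omega+dd^c\varphi\ge0$ as a current.

THEOREM 5.3 (Bedford and Taylor [1]; Berman [2]; Tosatti [23]). *Let $h$ be a smooth function on a compact Kähler manifold $(F,\omega)$ of dimension $d$. Let $\varphi$ be the supremum of all $\omega$-psh functions that are at most $h$. Then $\varphi$ is $\omega$-psh and of class $C^{1,1}$, and the measure $(\omega+dd^c\varphi)^d$ vanishes on $\{\varphi<h\}$.*

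**6. Proof of Theorem 3.1.**

6.1. *Overview of the proof.* In Sections 6.2–6.4 we work on $F$ with the metric (2), and $\lambda$ denotes normalized volume. We may assume that $d\ge1$. For now $\Phi$ is smooth, concave and invariant on all of $\mathfrak p$, and $\nu\propto e^{\Phi(m)}\lambda$. The generator of the associated Langevin diffusion is
$$Lh=\Delta h+\nabla(\Phi\circ m)\cdot\nabla h .$$

We first show that every smooth $K$-invariant function $h$ agrees with an $\omega$-psh function on a set that is large when $Lh$ is small. A bottleneck would allow $h$ to be very large on one side while $Lh$ stays small. This cannot happen if $\omega$-psh functions oscillate little. Accordingly we bound the Poincaré constant for $K$-invariant functions by a multiple of
$$\Theta=\sup\Big\{\max\varphi-\int\varphi\,d\nu:\ \varphi\text{ continuous and }\omega\text{-psh}\Big\},$$
and then we bound $\Theta$. Section 6.5 removes the restrictions on $f$ and $\Phi$.

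6.2. *The contact set.* For a $C^1$ function $\varphi$, define $\delta\varphi:F\to\mathfrak p$ by
$$\langle Y,\delta\varphi\rangle=\nabla\langle Y,m\rangle\cdot\nabla\varphi,\qquad Y\in\mathfrak p .$$
The following lemma is the familiar invariance of the Duistermaat–Heckman measure.

LEMMA 6.1. *Let $\varphi$ be $K$-invariant, $\omega$-psh and $C^{1,1}$. For every smooth function $\Psi$ on $\mathfrak p$,*
$$\int\Psi(m+\delta\varphi)\,(\omega+dd^c\varphi)^d=\int\Psi(m)\,\omega^d .$$

PROOF. Suppose first that $\varphi$ is smooth. For $0\le s<1$, the form $\omega_s=\omega+s\,dd^c\varphi$ is Kähler. Put $m_s=m+s\,\delta\varphi$. Since $d^c\varphi$ is $K$-invariant, Cartan's formula and (3) give
$$\iota_{\xi_Y}dd^c\varphi=-d\big(d^c\varphi(\xi_Y)\big)=-d\langle Y,\delta\varphi\rangle .$$
Thus (3) holds for the pair $(\omega_s,m_s)$. In the metric $g_s$ of $\omega_s$, the gradient of $\langle Y,m_s\rangle$ is therefore still $-\mathcal J\xi_Y$. Its $g_s$-inner product with $\nabla_s\varphi$ is $\langle Y,\delta\varphi\rangle$. Also $\frac{d}{ds}\omega_s^d=(\Delta_s\varphi)\,\omega_s^d$. Consequently
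$$\frac d{ds}\big[\Psi(m_s)\,\omega_s^d\big]=\big[\langle\nabla\Psi(m_s),\delta\varphi\rangle+\Psi(m_s)\Delta_s\varphi\big]\omega_s^d=\operatorname{div}_s\big(\Psi(m_s)\nabla_s\varphi\big)\,\omega_s^d .$$
The right side integrates to zero. Letting $s\to1$ proves the smooth case.

In general, average the translates of $\varphi$ against a smooth conjugation-invariant approximate identity on $\mathcal X$. The averages are smooth because the action is transitive. They are $\omega$-psh and $K$-invariant. They converge to $\varphi$ in $C^1$, and their second derivatives converge in every $L^p$ with $p<\infty$. The identity therefore passes to the limit. □

PROPOSITION 6.1. *Let $h$ be smooth and $K$-invariant. Let $\varphi$ be its envelope from Theorem 5.3, and let $\Gamma=\{\varphi=h\}$. Then*
$$\int_\Gamma e^{Lh}\,d\nu\ge1 .$$

PROOF. The envelope is $K$-invariant. The $C^{1,1}$ function $h-\varphi$ is nonnegative and vanishes on $\Gamma$. Its gradient therefore vanishes on $\Gamma$, and its second derivatives vanish almost everywhere on $\Gamma$. Lemma 6.1 with $\Psi=e^\Phi$, together with Theorem 5.3, gives
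$$(4)\qquad\int_Fe^{\Phi(m)}\omega^d=\int_\Gamma e^{\Phi(m+\delta h)}(\omega+dd^ch)^d .$$

Let $\tau_1,\dots,\tau_d$ be the eigenvalues of $dd^ch$ relative to $\omega$. Almost everywhere on $\Gamma$ they are at least $-1$, so there
$$\frac{(\omega+dd^ch)^d}{\omega^d}=\prod_i(1+\tau_i)\le e^{\sum_i\tau_i}=e^{\Delta h}.$$
By concavity,
$$\Phi(m+\delta h)\le\Phi(m)+\langle\nabla\Phi(m),\delta h\rangle=\Phi(m)+\nabla(\Phi\circ m)\cdot\nabla h .$$
Substituting these two bounds in (4) proves the claim. □

6.3. *From the contact set to a Poincaré inequality.*

PROPOSITION 6.2. *Every $K$-invariant Lipschitz function $f$ on $F$ satisfies*
$$\mathrm{Var}_\nu f\le400\,\Theta\int|\nabla f|^2d\nu .$$

PROOF. Proposition 6.3 below shows that $\Theta$ is finite. Put $t=4\Theta$ and $G=(I-tL)^{-1}$. Then $G$ is a $\nu$-reversible Markov operator with $0\le G\le I$. It commutes with $K$ and preserves smoothness. Norms and inner products in this proof are those of $L^2(\nu)$.

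Let $w$ be smooth and $K$-invariant, with $0\le w\le1$ and mean $\bar w$. Apply Proposition 6.1 to
$$h=t(Gw-\bar w).$$
The function $Lh=Gw-w$ has mean zero and takes values in $[-1,1]$. On that interval $e^x\le1+x+x^2$. Hence
$$e^{-1}\nu(\Gamma^c)\le\int_{\Gamma^c}e^{Lh}d\nu\le\int e^{Lh}d\nu-1\le\|(I-G)w\|^2\le\langle w,(I-G)w\rangle .$$

Since $\varphi\le h$ and $h$ has mean zero, the definition of $\Theta$ gives $\max\varphi\le\Theta$. The set $\{h>\Theta\}$ is therefore disjoint from $\Gamma$. We conclude that
$$(5)\qquad\nu\big(Gw>\bar w+\tfrac14\big)\le e\,\langle w,(I-G)w\rangle .$$
By approximation in $L^2(\nu)$ and Fatou's lemma, (5) extends to $w=\mathbf 1_S$ for every $K$-invariant Borel set $S$.

Suppose that $\nu(S)\le1/2$, and put $a=\int_S(1-G\mathbf 1_S)\,d\nu$. By Markov's inequality, the part of $S$ on which $G\mathbf 1_S\le3/4$ has measure at most $4a$. By (5), the rest of $S$ has measure at most $ea$. Thus $a\ge\nu(S)/7$.

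Theorem 5.2, applied to $G$ on the quotient $F/K$, gives $\mathrm{Var}_\nu f\le98\langle f,(I-G)f\rangle$. Finally $I-G\le-tL$ as quadratic forms, and $98t\le400\,\Theta$. □

6.4. *Bounding $\Theta$.* Let $\ell$ be the largest difference between consecutive entries in a block of $B$. Then $\ell\le2\|B\|$.

PROPOSITION 6.3. *If $\nu\le e^R\lambda$, then $\Theta\le\ell\,(R+\tfrac12n^2\log2n)$.*

PROOF. Let $\varphi$ be continuous and $\omega$-psh. Take a point $uBu^*$ and indices $j,j+1$ in one block, and rotate the columns $u_j,u_{j+1}$ within their span. If $b_j=b_{j+1}$, the point does not move. Otherwise it sweeps out a complex curve $\Sigma$. By (2), $\Sigma$ is a round sphere of area $2\pi\ell_j$, where $\ell_j=b_j-b_{j+1}$.

On $\Sigma$ we can write $\omega+dd^c\varphi=2\pi\ell_j\,\mu$ for a probability measure $\mu$. Let $\rho$ be chordal distance on $\Sigma$, scaled to have diameter one. The Green representation gives a constant $a$ such that
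$$\varphi(x)=a+\ell_j\int\log\rho(x,y)\,\mu(dy).$$
In particular $\max_\Sigma\varphi\le a$. For uniform $x\in\Sigma$ and any fixed $y$, the variable $\rho(x,y)^2$ is uniform on $[0,1]$. Since $\ell\ge\ell_j$, Jensen's inequality gives
$$(6)\qquad\mathbb E_x\exp\Big\{\frac{\max_\Sigma\varphi-\varphi(x)}{\ell}\Big\}\le\int\mathbb E_x\,\rho(x,y)^{-1}\mu(dy)=2 .$$

We now start at a maximizer of $\varphi$ and reach a uniform point by moves along such spheres, following Hurwitz's parametrization. Consider a block of size $q$. For $s=1,\dots,q-1$, and for $j=q-1,\dots,s$ in turn, rotate columns $j$ and $j+1$ so that column $j$ becomes
$$\sqrt{1-\tau}\,u_j+\sqrt\tau\,e^{i\vartheta}u_{j+1}.$$
Here $\vartheta$ is uniform and $\tau$ has density $(q-j)\tau^{q-j-1}$ on $[0,1]$, independently at each move.

By downward induction on $j$, the new column $j$ spans a uniform line in the span of $u_j,\dots,u_q$. Stage $s$ therefore makes line $s$ uniform given the earlier stages. After all blocks have been treated, the point has law $\lambda$.

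There are at most $n^2/2$ moves. Given the past, each nontrivial move has density at most $n$ relative to the uniform law on its sphere. Applying (6) to the successive increments of $\varphi$ yields
$$\int e^{(\max\varphi-\varphi)/\ell}\,d\lambda\le(2n)^{n^2/2}.$$
Replacing $\lambda$ by $\nu$ costs a factor of at most $e^R$, and Jensen's inequality finishes the proof. □

6.5. *Completing the proof.* We first pass from invariant functions to all functions. The orbits of $K$ may be very long, so we enlarge the group.

Let $K_1$ be the commutator subgroup of $K$, which is compact, connected and semisimple. Split each block of $\mathbb C^n$ into joint eigenspaces of the center of $K$. Let $K_2$ be the torus of unitary matrices that are scalar on each of these spaces. Then $K_2$ commutes with $K$, and $K'=K_1K_2$ is a compact connected group containing $K$. Composing $\Phi$ with the projection from $\mathfrak p'$ to $\mathfrak p$ gives a concave $K'$-invariant function that defines the same measure $\nu$. Propositions 6.2 and 6.3 therefore apply to $K'$.

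Let $K_3$ be the subgroup of $\mathcal X$ that commutes with $B$. It is a product of unitary groups. On $\mathcal X$, the measure $\nu$ is preserved by $K_1$ and $K_2$ acting on the left, and by $K_3$ acting on the right. Let $\Pi_1,\Pi_2,\Pi_3$ be the corresponding averaging operators. They are commuting orthogonal projections in $L^2(\nu)$, and we denote their product by $\Pi$.

In the Frobenius metric, Haar measure on $K_1$, $K_2$ and $K_3$ has Poincaré constant at most $n^3$, $n$ and $1$, respectively. To see this, recall that the Laplace eigenvalues of a compact group are the Casimir values of its irreducible representations. If a Hermitian generator $Y$ has a nonzero integer eigenvalue in such a representation, the Casimir value is at least $\|Y\|^{-2}$. In a nontrivial representation we can choose $Y$ as follows.

- For $K_1$, take a coroot. Its eigenvalues on $\mathbb C^n$ are weights of an $n$-dimensional representation of $\mathfrak{sl}_2$, so $\|Y\|^2\le n^3$.
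- For $K_2$, take the projection onto a joint eigenspace, so that $\|Y\|^2\le n$.
- For $K_3$, take a coordinate projection, so that $\|Y\|^2=1$.

Applying these inequalities on each orbit gives
$$(7)\qquad\|f-\Pi f\|_{L^2(\nu)}^2\le\sum_{i=1}^3\|f-\Pi_if\|_{L^2(\nu)}^2\le3n^3\int|\nabla f|^2d\nu .$$

The function $\Pi f$ descends to a $K'$-invariant function on $F$. By (1) and (2), its gradient on $F$ is no longer than its gradient on $\mathcal X$. Averaging does not increase the Dirichlet integral. Propositions 6.2 and 6.3 thus give, whenever $\nu\le e^R\lambda$,
$$\mathrm{Var}_\nu(\Pi f)\le800\|B\|(R+n^3)\int|\nabla f|^2d\nu .$$
Adding (7) proves the desired inequality when $\Phi$ is smooth on all of $\mathfrak p$.

For $\mathcal C$ and $\Phi$ as in the theorem, consider the function
$$y\mapsto\max_{z\in\mathcal C}\{\Phi(z)-s\|y-z\|\}.$$
Let $\Phi_s$ be its convolution with a radial mollifier of radius $s^{-2}$. Then $\Phi_s$ is smooth, concave, invariant and at most $\max_{\mathcal C}\Phi$. As $s\to\infty$, it converges to $\Phi$ on $\mathcal C$ and to $-\infty$ elsewhere. The corresponding densities converge boundedly to that of $\nu$, and they are bounded by $e^{R_s}$ with $R_s\to R$. Passing to the limit proves Theorem 3.1. □

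**7. Proof of Theorem 3.2.**

7.1. *Mixing within the cells.* The function $H$ is $2M^2$-Lipschitz and has oscillation at most $2M^2$. So $H$ changes by at most $1$ in a proposed move, and $e^{-1}\le\pi_{k+1}/\pi_k\le e$.

Theorem 3.1 applies to $\pi_k$ conditioned on $A_j$, with $R\le2M^2+M$. The resulting Poincaré constant is at most $CM^4$. The measure $\lambda$ has Poincaré constant at most $1$, by the argument given for $K_3$. Lemma A.1 in the Appendix now gives $\alpha=cM^{-16}\le1$ such that, for all $f$ and $k$,
$$(8)\qquad\alpha\sum_j\pi_k[A_j]\,\mathrm{Var}_{\pi_k(\cdot\mid A_j)}f\le\mathcal E_{T_k}(f),\qquad\alpha\,\mathrm{Var}_{\pi_0}f\le\mathcal E_{T_0}(f).$$
This proves (a).

We will also use
$$(9)\qquad\tfrac18(\mathcal E_T+\mathcal E_Q)\le\mathcal E_{QTQ}\le6(\mathcal E_T+\mathcal E_Q),$$
and the same bounds for $Q'T'Q'$. The lower bound comes from the holding probabilities. The upper bound is the Cauchy–Schwarz inequality for a sum of three increments.

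7.2. *General weights.* By (8), $\mathcal E_{T_k}\ge\alpha\,\mathcal E_{T_k^*}$ for the kernels of Theorem 5.1. Then (9) gives $\mathbf{Gap}(P_{\rm pt})\ge\alpha\,\mathbf{Gap}(P^*_{\rm pt})/48$, which proves the second bound in (b).

For simulated tempering, write $f_k=f(\cdot,k)$ and let $\|\cdot\|_k$ be the norm of $L^2(\pi_k)$. Put
$$D_k=\mathcal E_{T_k}(f_k),\qquad W_k=\int\min\{\pi_k,\pi_{k+1}\}(f_k-f_{k+1})^2d\lambda .$$
We have $\sum_kD_k=2(N+1)\mathcal E_{T'}(f)$. Comparing $f_k(u)$ and $f_{k+1}(u)$ with the conditional mean of $f$ given $u$ shows that $\sum_kW_k\le8(N+1)\mathcal E_{Q'}(f)$. By (9), the total $V=\sum_kD_k+\sum_kW_k$ is at most $64(N+1)\mathcal E_{P_{\rm st}}(f)$.

Let $a_k$ be the conditional expectation of $f_k$ given the cell, under $\pi_k$. Let $a$ be the mean of $f_0$ under $\pi_0$. By (8), $\|f_k-a_k\|_k^2\le D_k/\alpha$ and $\|a_0-a\|_0^2\le D_0/\alpha$. The triangle inequality for the measure $\min\{\pi_k,\pi_{k+1}\}\ge\pi_k/e$ gives
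$$\|a_{k+1}-a_k\|_k\le\sqrt e\,\big(\sqrt{D_k/\alpha}+\sqrt{W_k}+\sqrt{D_{k+1}/\alpha}\big).$$

If $v$ is constant on cells and $k\le l$, then $\|v\|_l\le\gamma_*^{-1/2}\|v\|_k$. Summing over $k<l$ and using the Cauchy–Schwarz inequality, we obtain
$$\|f_l-a\|_l^2\le\frac{C(N+1)V}{\alpha\gamma_*}\qquad\text{for every }l .$$
Averaging over $l$ gives $\mathbf{Gap}(P_{\rm st})\ge c\,\alpha\gamma_*(N+1)^{-2}$. This completes (b).

7.3. *Constant weights.* Let $f$ be a function on $\mathcal X^{N+1}$. Norms are now taken under the stationary law $\mu$ of $P_{\rm pt}$. Let $D_k$ be the Dirichlet form of $T_k$ acting on coordinate $k$. Let $\tau_k$ exchange coordinates $k$ and $k+1$, and put
$$\mu_k=\min\{\mu,\mu\circ\tau_k\},\qquad W_k=\int(f-f\circ\tau_k)^2d\mu_k .$$
By (9), the total $V=\sum_kD_k+\sum_kW_k$ is at most $32(N+1)\mathcal E_{P_{\rm pt}}(f)$.

Let $\bar f$ be the conditional expectation of $f$ given the cells of all the coordinates. This conditional expectation is a product of commuting projections, one for each coordinate. Hence (8) gives $\|f-\bar f\|^2\le V/\alpha$. The measure $\mu_k$ is $\tau_k$-invariant and lies between $e^{-2}\mu$ and $\mu$, so
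$$\|\bar f-\bar f\circ\tau_k\|\le e\big(2\|f-\bar f\|+\sqrt{W_k}\big)\le3e\sqrt{V/\alpha}.$$

Let $E_k$ integrate out coordinate $k$. Under the hypothesis of (c), the cell labels are independent and identically distributed. Therefore
$$\|(I-E_{k+1})\bar f\|=\|(I-E_k)(\bar f\circ\tau_k)\|\le\|(I-E_k)\bar f\|+3e\sqrt{V/\alpha}.$$
Also $\|(I-E_0)\bar f\|^2\le\|(I-E_0)f\|^2\le V/\alpha$, by (8). It follows that
$$\mathrm{Var}_\mu f\le\|f-\bar f\|^2+\sum_k\|(I-E_k)\bar f\|^2\le C(N+1)^3V/\alpha .$$
Thus $\mathbf{Gap}(P_{\rm pt})\ge c\,\alpha(N+1)^{-4}$, which is (c). □

PROOF OF COROLLARY 3.1. Start parallel tempering from independent Haar samples. The initial density relative to $\mu$ is at most $e^{2M^2(N+1)}$, and $P_{\rm pt}$ is nonnegative definite. After $s$ steps the total variation distance from $\mu$ is therefore at most $\exp\{M^2(N+1)-s\,\mathbf{Gap}(P_{\rm pt})\}$. This gives the sampler.

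For the normalizing constant, use
$$\int e^Hd\lambda=\prod_{k<N}\mathbb E_{\pi_k}e^{H/N}.$$
The maximum of $e^{H/N}$ is at most $e$ times its minimum. By Chebyshev's inequality and a union bound, $CN^3/\eta^2$ independent, sufficiently accurate runs estimate every factor within relative error $\eta/(2N)$, with probability at least $3/4$. □

## APPENDIX: FROM A POINCARÉ INEQUALITY TO METROPOLIS–HASTINGS

LEMMA A.1. *Let $\varepsilon\le1/(2n)$. Let $\mu$ be a positive probability density on $\mathcal X$ whose logarithm changes by at most $1$ over distance $\varepsilon$, and let $P$ be its Metropolis kernel from Section 2.2. Let $A_1,\dots,A_J$ partition $\mathcal X$ up to null sets. Suppose that each $\mu(\cdot\mid A_j)$ satisfies a Poincaré inequality for Lipschitz functions, with constant $C_0\ge1$. Put $s=\dim\mathcal X\le n^2$ and $\kappa=(s+1)(s+2)$. Then every $f\in L^2(\mu)$ satisfies*
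$$\sum_j\mu[A_j]\,\mathrm{Var}_{\mu(\cdot\mid A_j)}f\le60\,C_0\kappa^2\varepsilon^{-2}\,\mathcal E_P(f).$$

PROOF. Integrals in $y$ are with respect to Riemannian volume. The exponential map is injective on the ball of radius $\varepsilon$ and preserves distances from its center. Its Jacobian at $\Omega$ is
$$\prod\Big(\frac{\sin(t_{ij}/2)}{t_{ij}/2}\Big)^2,$$
where the $t_{ij}$, $i<j$, are the differences between eigenvalues of $-i\Omega$ within a block. This lies between $1-n\varepsilon^2/12\ge1/2$ and $1$. If $v$ is the Euclidean volume of the ball, the proposal density is therefore at least $1/v$ on its support.

Let $\psi(x,y)=(\varepsilon-\operatorname{dist}(x,y))_+$, and let $q(x,\cdot)$ be the probability density proportional to $\psi(x,\cdot)^2$. In polar coordinates, $\int\psi^2dy\ge v\varepsilon^2/\kappa$, and this integral does not depend on $x$. Hence $q$ is at most $\kappa$ times the proposal density. Since $|\nabla_x\psi|\le1$, we also have
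$$\int\frac{|\nabla_xq|^2}{q}\,dy\le\frac{4\kappa}{\varepsilon^2}.$$

Every proposal is accepted with probability at least $e^{-1}$. Therefore
$$\mathcal D:=\iint(f(x)-f(y))^2q(x,y)\,dy\,\mu(dx)\le2e\kappa\,\mathcal E_P(f).$$

The function $\tilde f(x)=\int q(x,y)f(y)\,dy$ is Lipschitz, and $\int(f-\tilde f)^2d\mu\le\mathcal D$. Moreover,
$$\nabla\tilde f(x)=\int\nabla_xq(x,y)\,(f(y)-f(x))\,dy ,$$
so the Cauchy–Schwarz inequality gives $\int|\nabla\tilde f|^2d\mu\le4\kappa\varepsilon^{-2}\mathcal D$. Applying the assumed Poincaré inequalities to $\tilde f$, we obtain
$$\sum_j\mu[A_j]\,\mathrm{Var}_{\mu(\cdot\mid A_j)}f\le(2+8C_0\kappa\varepsilon^{-2})\,\mathcal D\le60\,C_0\kappa^2\varepsilon^{-2}\mathcal E_P(f).\qquad\square$$
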